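# Attention Overload Identifies Heterogeneous Preferences in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that attention overload separates tastes from attention in markets with a long tail of products. Consumers have heterogeneous preferences and may search in unobserved personal orders correlated with those preferences. Suppose that the number of products inspected is independent of tastes, that tastes have an idiosyncratic component, and that the tail contains both irrelevant and competitive products. Under support conditions on search depth, ordinary choice frequencies then point identify the choice probabilities that would prevail under full attention. No observed list, outside option, covariate, panel, or functional form for stopping is needed. We also determine the sharp order of the identified set when search depth is bounded, and the minimax estimation rate under geometric stopping.

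## 1 Introduction

This paper asks whether competition for attention is enough to separate what consumers like from what they notice. Cattaneo, Cheung, Ma, and Masatlioglu (2026), henceforth CCMM, formalize that competition as *attention overload*: adding rivals to a menu cannot make a product more likely to be considered. They characterize what the restriction reveals when everyone has the same preference. For heterogeneous preferences they add three ingredients:

- a common list that the analyst observes;
- an outside option chosen exactly when nothing is considered;
- Sequential Path Independence, a product formula that computes attention from outside-option shares.

These ingredients recover attention by themselves. Overload remains testable but plays no part in the recovery.

We show that in a large market overload can take the place of all three. The reason is that a monotonicity restriction, applied often enough, produces an exclusion restriction. As a menu grows, a consumer can stop considering a given product only once. Somewhere along a long sequence of menus, therefore, a product enters without changing attention to a given finite set. Its effect on the shares of that set is pure substitution. A balance equation then converts these substitution patterns into full-attention shares.

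Our first contribution is a nonparametric identification theorem (Theorem 1). The joint distribution of preferences over any finite set of products is unrestricted. Search orders can be unobserved, heterogeneous, and correlated with tastes. The analyst does not need to know which products are prominent, irrelevant, or competitive. The theorem covers mixed logit and mixed probit tastes with arbitrary tight heterogeneity. Counterexamples show that none of its four maintained assumptions can be dropped.

Our second contribution concerns limited data. Identified sets based on finitely many products shrink to the truth (Theorem 2). When a set of interchangeable products is known, the full-attention shares have a closed form. If search ends $L$ products beyond the menu of interest, the worst-case identified set has width of exact order $L^{-2}$ (Theorem 3).

Our third contribution is an estimator for settings where the analyst controls the display (Theorem 4). It converges at a polynomial rate when search depth has a polynomial tail. Under geometric stopping it converges at rate $(\log n)^{-2}$, which no estimator can improve.

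Several tools are borrowed. The link between diversion and second choices is developed by Conlon and Mortimer (2021). Our closed form has the shape of Lynden-Bell's (1971) product-limit estimator. Gul, Natenzon, and Pesendorfer (2014) use a rich universe of alternatives to strengthen axioms on stochastic choice. The polynomial approximation and moment matching behind Theorems 3 and 4 follow ideas in Linial and Nisan (1990) and Wu and Yang (2019).

Section 2 presents the model, proves identification, and compares the result with earlier work. Section 3 treats limited data, Section 4 treats estimation, and Section 5 concludes. Proofs are in the Appendix.

## 2 Choice under Attention Overload in a Large Market

The products are $X=\{1,2,\dots\}$, and a menu is a finite nonempty subset of $X$. Labels carry no information: "$c\to\infty$" means only that $c$ leaves every finite set. We write $U+c$ for $U\cup\{c\}$.

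A consumer has a strict preference $\succ$ on $X$ and a consideration map $\Gamma$ with $\Gamma(S)\subseteq S$. She chooses the $\succ$-best product in $\Gamma(S)$, or nothing if $\Gamma(S)$ is empty. Her *depth* is $K(S)=|\Gamma(S)|$. A model is a distribution $P$ over pairs $(\succ,\Gamma)$.

The analyst observes the probability $\pi(a|S)$ that $a$ is chosen from $S$. The target is the full-attention rule
$$f(a|S)=P(a\text{ is }\succ\text{-best in }S).$$
A set in the first argument denotes a sum over its elements. Primes mark objects belonging to a second model $P'$, and two models are *equivalent* if $\pi=\pi'$.

**Assumption 1 (Attention Overload).** If $a\in T\subseteq S$ and $a\in\Gamma(S)$, then $a\in\Gamma(T)$.

Thus each consumer uses a competition filter (Lleras, Masatlioglu, Nakajima, and Ozbay, 2017). The next assumption says that a sufficiently obscure product is rarely noticed while a given product is missed.

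**Assumption 2 (Obscure Tail).** For every $a$,
$$\omega(a,c):=\sup_{S\ni a,c}P\big(c\in\Gamma(S),\ a\notin\Gamma(S)\big)\to0\quad\text{as }c\to\infty.$$

**Assumption 3 (Exogenous Depth).** For every $S$, the depth $K(S)$ is independent of $\succ$.

Tastes may affect which products are inspected, but not how many.

**Assumption 4 (Idiosyncratic Tastes).** For every $\varepsilon>0$ there is an integer $m$ such that, for every $a$, we have $f(a|C+a)\le\varepsilon$ whenever $C$ consists of $m$ products $c$ with $P(c\succ a)>\varepsilon$.

In words, no product keeps a substantial share against a great many serious rivals. This places no restriction on any finite set of products.

**Definition 1 (Long-Tail Attention Overload).** A model satisfying Assumptions 1–4 is a *long-tail attention overload model* (LT-AOM).

**Example 1 (Priority and Capacity).** Each consumer arranges $X$ in a personal sequence and considers the first $K$ available products, where $K\in\{1,2,\dots,\infty\}$ is independent of $\succ$. The sequence may depend on $\succ$ in any way. This is CCMM's search-capacity foundation with heterogeneous tastes. Assumptions 1 and 3 are immediate. Assumption 2 holds by dominated convergence, because only finitely many products precede $a$ in any sequence. ▲

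**Example 2 (Lists).** Products appear in a common sequence. Let $\phi(a|S)$ be any attention frequency that is nonincreasing along the list and nonincreasing in $S$. Put $\Gamma(S)=\{a\in S:\phi(a|S)>V\}$, with $V$ uniform on $[0,1)$ and independent of $\succ$. Assumptions 1–3 hold. This is CCMM's list model without Sequential Path Independence. ▲

### 2.1 Revealed Substitution

For a menu $U$ and a product $c\notin U$, define
$$J(a|U,c)=f(a|U)-f(a|U+c),\qquad D(a|U,c)=\frac{J(a|U,c)}{f(c|U+c)}.$$
Here $J(a|U,c)$ is the probability that $a$ is best in $U$ and $c\succ a$. The *diversion ratio* $D(\cdot|U,c)$ is the distribution of second choices among consumers whose favorite is $c$. Its observed counterpart is generally biased, because the entry of $c$ also changes attention to $U$.

We use the following support conditions. They are imposed on the true model only.

- *Limited depth:* $\sup_S P(K(S)>m)\to0$ as $m\to\infty$.
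- *Irrelevant products:* $\liminf_{c\to\infty}P(c\succ a)=0$ for every $a$.

We also write $\kappa_k=\inf_{|S|\ge k}P(K(S)\ge k)$. The condition $\kappa_k>0$ says that some consumers reach depth $k$.

**Lemma 1 (Revealed Substitution).** Let $P$ and $P'$ be equivalent LT-AOMs, and let $P$ have limited depth and irrelevant products. Let $U$ be a menu with $\kappa_{|U|+1}>0$. Let $Z$ be an infinite set disjoint from $U$ with $\inf_{c\in Z}f(c|U+c)>0$. Then, for every $\varepsilon>0$, infinitely many $c\in Z$ satisfy $f'(c|U+c)>0$ and
$$\max_{a\in U}\big|D(a|U,c)-D'(a|U,c)\big|\le\varepsilon .$$

The proof places $c$ in front of a long tail of other products. Overload ensures that, for a suitable tail, adding $c$ no longer changes attention to $U$. Irrelevant products at the start of the tail use up the remaining attention, so the tail attracts almost no choices.

### 2.2 Revealed Preferences

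Diversion ratios reveal how shares change at each entry, but only up to scale. To recover levels, the tail must contain products that people want.

**Definition 2 (Competitive Products).** An infinite set $Z$ is a *fringe* if, for every menu $T$:

- (F1) $\liminf_{c\in Z}f(c|T+c)>0$;
- (F2) for every $k$, the supremum of $|f(c|T\cup C)-f(c'|T\cup C)|$ over $k$-element sets $C\subset Z\cap[N,\infty)$ and $c,c'\in C$ tends to zero as $N\to\infty$.

An infinite set $Z$ is *outstanding* if, for every $a$, $P(c\succ a)\to1$ as $c\to\infty$ in $Z$.

**Theorem 1 (Identification).** Let $P$ be an LT-AOM with limited depth and irrelevant products, and let $T$ be a menu. Suppose that either

1. $P$ has a fringe and $\kappa_k>0$ for all $k$; or
2. $P$ has an outstanding set and $\kappa_k>0$ for $k\le|T|+2$.

Then every LT-AOM equivalent to $P$ satisfies $f'(\cdot|T)=f(\cdot|T)$.

To see why the first case works, add fringe products to $T$ one at a time. By Lemma 1, the two models agree on the effect of the $k$th entry up to a factor $r_k$. In both models each entrant eventually loses the whole share it gained. This balance forces the factors to be equal, and adding up forces them to be one.

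Once $f$ is known, the usual random-utility results apply. These include the recovery of pairwise shares and of each product's rank distribution within a menu (Falmagne, 1978).

For additive models, the conditions on tastes reduce to a condition on mean utilities.

**Corollary 1 (Additive Random Utility).** Let true utilities be $u_c=v_c+\eta_c+e_c$, where:

- the $v_c$ are constants;
- the $\eta_c$ form a tight family with an arbitrary joint law;
- the $e_c$ are i.i.d., independent of $(\eta_c)$, atomless, and unbounded above.

Suppose that Assumptions 1–3 hold, depth is limited, and $\kappa_k>0$ for all $k$. If
$$\liminf_c v_c=-\infty<\limsup_c v_c,$$
then the model is an LT-AOM, and $f$ is point identified among all LT-AOMs.

Random coefficients on bounded characteristics are a special case. The competing models need not be additive.

### 2.3 Revealed Attention

If attention is known to take either of the forms in Examples 1 and 2, more can be recovered.

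**Corollary 2 (Capacity).** Restrict attention to LT-AOMs of the form in Example 1. If the true model has a fringe and $P(K\ge k)>0$ for all $k$, then $f$ and the distribution of $K$ are point identified. Limited depth and irrelevant products are not needed.

**Corollary 3 (Unobserved List).** Restrict attention to LT-AOMs of the form in Example 2, with the list unknown. Suppose that Theorem 1 applies to every menu, that $f(a|S)>0$ whenever $a\in S$, and that $P(K(S)=1)>0$ for every binary $S$. Then the list and all attention frequencies are point identified.

### 2.4 The Role of the Assumptions

**Proposition 1 (Necessity).** The conclusion of Theorem 1 can fail after any one of the following changes, with all other hypotheses retained:

- one of Assumptions 1–4 is removed from Definition 1;
- the true model has no irrelevant products;
- the true model has neither a fringe nor an outstanding set.

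The second failure is severe. The Appendix constructs a single choice rule that is compatible with every logit model whose weights lie in a given bounded interval. It also shows that identification fails in finite universes, where Assumptions 2 and 4 are vacuous. We do not claim that limited depth or (F2) is necessary.

### 2.5 Comparison to Other Limited Attention Models

CCMM's identification theorem is the closest result. It holds in small markets, which ours does not, but it needs the three ingredients listed in the Introduction. An earlier version of their paper (November 2023) allows an unknown common list, in a model where the list also shapes preferences. Ishii, Kovach, and Ülkü (2021) use observed variation in the list.

Other routes to point identification use restrictions or data that we do not:

- index restrictions together with a default option (Aguiar, Boccardi, Kashaev, and Kim, 2023);
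- covariates (Abaluck and Adams-Prassl, 2021; Barseghyan, Molinari, and Thirkettle, 2021; Abaluck, Compiani, and Zhang, 2026);
- known tastes or repeated choices (Dardanoni, Manzini, Mariotti, and Tyson, 2020; Aguiar and Kashaev, 2025);
- known restrictions on what each type can choose (Kops, Manzini, Mariotti, and Pasichnichenko, 2026).

The nonparametric model of Kashaev and Aguiar (2022) uses menu variation and is partially identified.

Allen (2026) and Bhattacharya and Martin (2026) show that stable limited consideration can be observationally equivalent to full consideration. Bhattacharya and Martin break the equivalence with arbitrarily large subsidies, which play a role similar to our outstanding products. The first case of Theorem 1 requires no such products.

## 3 Identification under Limited Data

### 3.1 Finite Markets

Suppose that the analyst observes only menus within $\{1,\dots,N\}$. Fix a bound $\bar\omega(a,c)$ that tends to zero as $c\to\infty$, and fix a function $m(\varepsilon)$. Let $\mathcal M$ be the class of LT-AOMs with $\omega\le\bar\omega$ that satisfy Assumption 4 with this function. Define
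$$I_N(e)=\big\{f'(a|T):P'\in\mathcal M,\ |\pi'(b|S)-\pi(b|S)|\le e\text{ for all }b\in S\subseteq\{1,\dots,N\}\big\}.$$
The sharp identified set is $I_N(0)$.

**Theorem 2 (Convergence of Identified Sets).** If $P\in\mathcal M$ satisfies the hypotheses of Theorem 1 and $e_N\to0$, then the diameter of $I_N(e_N)$ tends to zero.

### 3.2 Bounded Depth

The first case of Theorem 1 relies on some consumers searching arbitrarily far. To measure what is lost otherwise, fix $T$ and suppose that the fringe is known.

**Assumption 5 (Known Fringe).** There are a known set $Z=\{z_1,z_2,\dots\}$ disjoint from $T$ and a known $\Lambda\ge1$ with two properties. The law of $\succ$ on $T\cup Z$ is invariant under finite permutations of $Z$. With $Z_k=\{z_1,\dots,z_k\}$, we have $f(T|T\cup Z_k)\le\Lambda/k$ for all $k\ge1$.

Let $s_k=f(Z_k|T\cup Z_k)$ be the share of the fringe, and let
$$h_k(a)=\tfrac1k\,D(a|T\cup Z_{k-1},z_k).$$
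Each fringe product has share $s_k/k$. Hence $J(a|T\cup Z_{k-1},z_k)=s_kh_k(a)$ and $s_{k-1}=s_k(1-h_k(T))$. For $0\le k\le L$, it follows that
$$G_k(a):=\sum_{j=1}^kh_j(a)\prod_{l=j+1}^L\big(1-h_l(T)\big)=\frac{f(a|T)-f(a|T\cup Z_k)}{s_L}.\tag{1}$$

Thus $G_L(a)$ is an explicit function of diversion ratios, and it converges to $f(a|T)$ with error $O(1/L)$. A weighted combination of the $G_k$ does better.

**Theorem 3 (Bounded Depth).** Restrict attention to LT-AOMs satisfying Assumption 5, and let $L\ge1$.

1. Suppose that the true model has limited depth, irrelevant products, and $\kappa_k>0$ for $k\le|T|+L$. Then the identified set for $f(a|T)$ has diameter at most $64\Lambda/(L+1)^2$.
2. There is such a model, with $|T|=2$, $\Lambda=1$, and depth at most $L+2$, whose identified set has diameter at least $1/(L+1)^2$.

## 4 Econometric Methods

Theorem 2 yields confidence sets by the projection method of CCMM. Suppose that each menu within $\{1,\dots,N\}$ is observed for $n_N$ independent consumers. Put $e_N=\{\log(N2^N/\alpha)/(2n_N)\}^{1/2}$, and replace $\pi$ by empirical frequencies in $I_N(e_N)$. By Hoeffding's inequality, with probability at least $1-\alpha$ the resulting set contains $f(a|T)$ and lies within $I_N(2e_N)$. That outer set shrinks to a point when $N\to\infty$ and $N/n_N\to0$.

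Explicit rates are available when the analyst can append products behind $T$.

**Assumption 6 (Controlled Display).** The menu is $T=\{1,\dots,|T|\}$. The analyst knows infinitely many products that every consumer ranks below all of $T$. Moreover, $\omega(b,c)=0$ whenever $c\notin T$ and $b<c$.

How consumers search within $T$ remains unobserved. Let $\mathcal C$ be the class of LT-AOMs that satisfy Assumptions 5 and 6, together with
$$\kappa_k\ge\underline\kappa_k,\qquad \sup_SP(K(S)>k)\le\bar\kappa_k .$$
Both bounding sequences are known, and $\bar\kappa_k\to0$. The analyst assigns menus to $n$ independent consumers.

**Theorem 4 (Estimation).** The following rates hold uniformly over $\mathcal C$.

1. If $\underline\kappa_k=c_0k^{-\gamma}$ with $c_0,\gamma>0$, then $f(a|T)$ can be estimated with error $O_P\big((\log n/n)^{1/(2\gamma+5)}\big)$.
2. If $\underline\kappa_k=\rho^k$ with $\rho\in(0,1)$, then it can be estimated with error $O_P((\log n)^{-2})$.

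The second rate is optimal when $|T|=2$, $\rho\le1/2$, and $\bar\kappa_k\ge2^{-k}$. In that case, for $n\ge2$, any estimator with any adaptive assignment of menus has error at least $\tfrac12(\lceil\log_2n\rceil+1)^{-2}$ with probability at least $1/4$ under some model in $\mathcal C$.

We do not claim that the polynomial rate is optimal.

## 5 Conclusion

Attention overload has identifying power of its own when preferences are heterogeneous. In a market with a long tail, it reveals full-attention diversion ratios, and those ratios determine full-attention shares. The precision attainable in practice depends on how far the most patient consumers search.

The main behavioral limitation is Assumption 3. It permits search directed by tastes, but it excludes stopping because a good product has been found. Proposition 1 shows that the assumption cannot simply be dropped. Which forms of taste-dependent stopping preserve identification remains open.

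## Appendix: Proofs

### A.1 Proof of Lemma 1

It suffices to find one such $c$, because the argument can be repeated after deleting finitely many elements of $Z$.

Put $\beta=\inf_{c\in Z}f(c|U+c)$ and $\kappa=\kappa_{|U|+1}$. Fix $a_0\in U$ and $0<\delta<\kappa\beta/20$. Choose $m$ with $\sup_SP(K(S)>m)\le\delta$, and an integer $M\ge|U|/\delta$.

*Step 1: the menus.* Choose disjoint groups
$$U,\ \{c_1\},\ B_1,\ \{c_2\},\ B_2,\ \dots,\ \{c_M\},\ B_M$$
in this order. Each $c_i$ lies in $Z$. Each $B_i$ consists of $m$ products $b$ with $P(b\succ a_0)\le\delta/m$.

There are infinitely many candidates for each new product. By Assumption 2, we can therefore arrange that the sum of $\omega(x,y)+\omega'(x,y)$, over all pairs with $x$ in an earlier group than $y$, is at most $\delta$.

Call a consumer *orderly in* $S$ if, whenever she considers a product in one of the groups, she also considers every product of $S$ in earlier groups. For each $S$, this fails with probability at most $\delta$ in both models.

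Let $W_i$ be the union of $B_i$ and all later groups. Set
$$S_i^-=U\cup W_i,\qquad S_i=S_i^-+c_i.$$
These menus are nested: $S_1\supset S_1^-\supset S_2\supset S_2^-\supset\cdots$.

*Step 2: the tail is rarely chosen.* Let $S$ be $S_i$ or $S_i^-$. An orderly consumer who chooses from $B_i$ prefers some member of $B_i$ to $a_0$. One who chooses from $W_i\setminus B_i$ has $K(S)>m$. Under $P$, therefore, $\pi(W_i|S)\le3\delta$. Since $\pi'=\pi$, the same bound holds under $P'$.

*Step 3: attention to $U$ rarely changes.* Let $A_i$ be the event that $\Gamma(S_i)\cap U\ne\Gamma(S_i^-)\cap U$. By Assumption 1, the set $\Gamma(S)\cap U$ can only grow as $S$ moves down the nested sequence. It changes at most $|U|$ times. Hence
$$\sum_iP(A_i)\le|U|,\qquad\sum_iP'(A_i)\le|U|.\tag{2}$$

*Step 4: what remains is substitution.* Let $E_i$ be the event that three things hold: $A_i$ does not occur, the consumer is orderly in both $S_i$ and $S_i^-$, and she chooses from $W_i$ in neither. On $E_i$ there are two cases.

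- If $K(S_i)\le|U|$, then $\Gamma(S_i)\subseteq U$. She makes the same choice from both menus, and it is not $c_i$.
- If $K(S_i)>|U|$, then $\Gamma(S_i)\supseteq U+c_i$, and so $\Gamma(S_i^-)\supseteq U$. She chooses her best product in $U+c_i$ from $S_i$, and her best product in $U$ from $S_i^-$.

Put $\psi_i=P(K(S_i)>|U|)$. By Assumption 3, for $a\in U$,
$$\begin{aligned}\big|\pi(a|S_i^-)-\pi(a|S_i)-\psi_iJ(a|U,c_i)\big|&\le2P(E_i^c),\\ \big|\pi(c_i|S_i)-\psi_if(c_i|U+c_i)\big|&\le P(E_i^c).\end{aligned}\tag{3}$$
The same inequalities hold with primes.

By (2), some $i$ has $P(A_i)+P'(A_i)\le2\delta$. For this $i$, Steps 1 and 2 show that $E_i^c$ has probability at most $10\delta$ in both models. Since $\psi_i\ge\kappa$, we obtain $\pi(c_i|S_i)\ge\kappa\beta-10\delta$. Consequently $\psi_i'f'(c_i|U+c_i)\ge\kappa\beta-20\delta>0$.

Because $0\le D\le1$, (3) gives
$$\left|\frac{\pi(a|S_i^-)-\pi(a|S_i)}{\pi(c_i|S_i)}-D(a|U,c_i)\right|\le\frac{30\delta}{\kappa\beta-10\delta},$$
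and likewise for $D'$. The observed ratio is common to both models, so taking $\delta$ small proves the lemma. ∎

### A.2 Proof of Theorem 1

We first note that serious rivals are revealed. Under $P$, we have $\pi(c|\{b,c\})\ge\kappa_2P(c\succ b)$. Under $P'$, a consumer who chooses $c$ from $\{b,c\}$ either prefers it or overlooks $b$. Hence
$$P'(c\succ b)\ge\kappa_2P(c\succ b)-\omega'(b,c).\tag{4}$$

**Case 1.** Delete finitely many elements of the fringe $Z$, so that $Z\cap T=\emptyset$ and $f(c|T+c)\ge\beta>0$ on $Z$. Fix $L\ge2$. Let $Z^L$ be a tail of $Z$ on which the differences in (F2) are at most $\beta/(2L)$ for all $k\le L$.

Any $k$ products of $Z^L$ have total full-attention share at least $\beta$ when added to $T$. For $k\le L$, each of them therefore has share at least $\beta/(2k)$. Taking $k=1$ and $k=2$ gives $P(c\succ b)\ge\beta/4$ for distinct $c\in Z^L$ and $b\in T\cup Z^L$.

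Put $\varepsilon_0=\kappa_2\beta/8$ and $U_0=T$. For $k=1,\dots,L$, use Lemma 1 to choose $c_k\in Z^L\setminus U_{k-1}$ such that, for every $b\in U_{k-1}$,
$$|D(b|U_{k-1},c_k)-D'(b|U_{k-1},c_k)|\le1/L,\qquad\omega'(b,c_k)<\varepsilon_0.$$
Set $U_k=U_{k-1}+c_k$. By (4), in both models $c_k$ beats each earlier product with probability greater than $\varepsilon_0$.

Represent $c_j$ by a new symbol $[j]$. Let $L\to\infty$ along a subsequence on which, for every $k$, the vectors $f(\cdot|U_k)$ and $f'(\cdot|U_k)$ converge. Their limits $p_k$ and $p_k'$ are distributions on $T\cup\{[1],\dots,[k]\}$. They have three properties.

(a) For $j\le k$, the value $p_k([j])=t_k\ge\beta/(2k)$ does not depend on $j$.

(b) With $r_k=p_k'([k])/t_k$, every $b\in T\cup\{[1],\dots,[k-1]\}$ satisfies
$$p_{k-1}'(b)-p_k'(b)=r_k\{p_{k-1}(b)-p_k(b)\}.$$

(c) For every fixed $b$, both $p_k(b)$ and $p_k'(b)$ tend to zero as $k\to\infty$.

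Property (a) follows from the choice of $Z^L$, and (b) from the agreement of diversion ratios. For (c), take $\varepsilon<\varepsilon_0$ and an $m$ that satisfies Assumption 4 in both models. Once $m$ products have entered after $b$, its share is at most $\varepsilon$, whatever $L$ is.

Summing (b) for $b=[j]$, and using (a) and (c), gives
$$r_jt_j=\sum_{k>j}r_k(t_{k-1}-t_k).$$
Subtract the same equation for $j+1$:
$$r_jt_j-r_{j+1}t_{j+1}=r_{j+1}(t_j-t_{j+1}).$$
Since $t_j>0$, all the $r_j$ equal a common value $r$. Summing (b) for $a\in T$ now gives $f'(a|T)=rf(a|T)$. Both vectors sum to one, so $r=1$.

**Case 2.** Let $Z$ be outstanding. Then $f(c|U+c)\to1$ along $Z$ for every menu $U$. In either model, the identity $f(a|T)=f(a|T+c)+f(c|T+c)D(a|T,c)$ implies
$$|f(a|T)-D(a|T,c)|\le f(T|T+c).\tag{5}$$

Fix $0<\varepsilon<\kappa_2/4$, and take $m$ from Assumption 4 for $P'$. By Lemma 1, choose $c_0\in Z$ with $f(T|T+c_0)\le\varepsilon/m$ and with $D(\cdot|T,c_0)$ and $D'(\cdot|T,c_0)$ within $\varepsilon$. Put $U=T+c_0$.

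For $c$ far out in $Z$ and $a\in T$, we have $D(a|U,c)\le f(a|U)/f(c|U+c)\le2\varepsilon/m$. Lemma 1 and (4) therefore supply distinct $c_1,\dots,c_m$ such that, for all $a\in T$,
$$J'(a|U,c_i)\le D'(a|U,c_i)\le3\varepsilon/m,\qquad P'(c_i\succ a)>\varepsilon.$$

A consumer whose best product in $U$ is $a$ either prefers some $c_i$ to $a$ or prefers $a$ to all of them. Hence $f'(a|U)\le3\varepsilon+\varepsilon$. Applying (5) to both models gives $|f(a|T)-f'(a|T)|\le(4|T|+2)\varepsilon$. Let $\varepsilon\to0$. ∎

### A.3 Proof of Corollary 1

*Assumption 4.* The variables $\zeta_c=\eta_c+e_c$ are tight. Given $\varepsilon$, choose $R$ such that $P(|\zeta_c|>R)<\varepsilon/4$ and $P(\eta_c<-R)<\varepsilon/8$ for all $c$.

If $P(c\succ a)>\varepsilon$, then $v_c\ge v_a-2R$. So $a$ can beat $m$ such rivals only if $\zeta_a>R$ or every rival has $\zeta_c\le3R$.

By Markov's inequality, with probability at least $1-\varepsilon/4$ at least half of the rivals have $\eta_c\ge-R$. Conditional on $\eta$, each of these independently has $\zeta_c>3R$ with probability at least $p=P(e_1>4R)>0$. The share of $a$ is thus at most $\varepsilon/2+(1-p)^{m/2}$, which is below $\varepsilon$ for large $m$.

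*Support conditions.* By tightness, a subsequence with $v_c\to-\infty$ supplies irrelevant products. A subsequence with $v_c\to+\infty$ is outstanding. If there is no subsequence of the latter kind, take one on which $v_c$ is bounded. It satisfies (F1), by tightness and because the shocks are unbounded above.

To obtain (F2), we use the subsequence principle (see Aldous, 1977). Put $Y_c=v_c+\eta_c$. For fixed $N$ and $k$, consider the laws of
$$(Y_1,\dots,Y_N,Y_{c_1},\dots,Y_{c_k}),$$
with $c_1<\dots<c_k$ in the subsequence. They form a relatively compact family. Cover it by finitely many small balls, apply Ramsey's theorem, and diagonalize. This produces an infinite set $Z$ along which these laws converge as $c_1\to\infty$, for every $N$ and $k$.

The limits are consistent. They define $Y=(Y_c)_c$ and $Y_1^*,Y_2^*,\dots$ such that the sequence of pairs $(Y,Y_i^*)$ has the same law as each of its subsequences. Ryll-Nardzewski's theorem states that such an infinite sequence in a Polish space is exchangeable (Kallenberg, 2005, Theorem 1.1).

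Since the shocks are i.i.d. and atomless, shares conditional on the $Y_c$ are bounded continuous functions that treat products symmetrically. This gives (F2), and Theorem 1 applies. ∎

### A.4 Proofs of Corollaries 2 and 3

*Corollary 2.* As $c\to\infty$, product $c$ follows all of $U$ in the search order with probability tending to one. On that event, adding $c$ changes the choice exactly when $K>|U|$ and $c$ beats all of $U$. In both models, therefore,
$$\begin{aligned}\pi(a|U)-\pi(a|U+c)&=P(K>|U|)\,J(a|U,c)+o(1),\\ \pi(c|U+c)&=P(K>|U|)\,f(c|U+c)+o(1).\end{aligned}$$
Dividing gives the conclusion of Lemma 1, and Case 1 of Section A.2 identifies $f$. The second equation, taken along the fringe, then identifies $P(K>|U|)$ for every $U$. ∎

*Corollary 3.* Theorem 1 identifies $f$. If $a$ precedes $b$ and $S=\{a,b\}$, then
$$\frac{\pi(a|S)}{f(a|S)}-\frac{\pi(b|S)}{f(b|S)}=\frac{P(K(S)=1)}{f(a|S)}>0.$$
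The opposite order would make this difference nonpositive, so the list is identified.

Now write a general menu $S$ in list order as $a_1,\dots,a_{|S|}$. The equations
$$\pi(a_j|S)=\sum_{k\ge j}P(K(S)=k)\,f(a_j|\{a_1,\dots,a_k\})$$
form a triangular system with positive diagonal. They determine $\phi(a_j|S)=P(K(S)\ge j)$. ∎

### A.5 Proof of Proposition 1

The baseline model has the common list $1,2,\dots$ and an independent capacity with $P(K\ge k)=2^{1-k}$. Tastes are logit, with weights $w_c=1$ for odd $c$ and $w_c=1/c$ for even $c$. It satisfies the hypotheses of Corollary 1.

For a menu $a_1<\dots<a_n$, write $\Sigma_k=w_{a_1}+\dots+w_{a_k}$, with $\Sigma_0=0$, and $\mu_k=P(K(S)=k)$. Any logit list model has
$$\pi(a_j|S)=w_{a_j}\sum_{k\ge j}\mu_k/\Sigma_k.\tag{6}$$

*Without Assumption 1.* Change $w_1$ to $2$. In menus containing product 1, replace $\mu_k$ by $\mu_k(\Sigma_k+1)/\Sigma_k$ for $k\ge2$, where $\Sigma_k\ge1$ uses the old weights. These masses sum to at most one. Assign the remainder to depth one. By (6), all shares are unchanged.

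*Without Assumption 2.* Let the baseline consumers search in order of preference, so that $\pi=f$. The same data arise if each consumer considers only the favorite product of an independent copy of the baseline preference. Her own tastes can then be any logit.

*Without Assumption 3.* Change $w_1$ to $2$ only for consumers with $K=1$. Choices are unchanged. Assumption 4 still holds by Section A.3.

*Without Assumption 4.* Let half of the consumers rank products in list order, and let the other half keep the baseline tastes. Independently, give everyone a capacity with the baseline law conditional on $K\ge2$. Choices are unchanged, but $f$ is not. The construction works equally well in a finite universe.

*Without competitive products.* Use the last construction with $w_c=2^{-c}$. The new model now satisfies Assumption 4. Indeed, at most $\log_2(1/\varepsilon)$ products later than $a$ beat it with probability above $\varepsilon$. Every earlier product beats it in list order and has a larger logit weight.

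*Without irrelevant products.* Fix $R>1$ and $0<\theta\le1/(1+R)$. Let
$$\pi(a_j|S)=\lambda_j\theta^{j-1},\qquad\text{where }\lambda_j=1-\theta\text{ for }j<n\text{ and }\lambda_n=1.$$
Take any weights in $[1,R]$. Put $H_j=\pi(a_j|S)/w_{a_j}$, $H_{n+1}=0$, and $\mu_j=\Sigma_j(H_j-H_{j+1})$. These masses are nonnegative because $(1-\theta)/R\ge\theta$, and they satisfy (6). Summation by parts gives
$$\phi(a_j|S)=\sum_{k\ge j}\mu_k=\theta^{j-1}\big(1+\lambda_j\Sigma_{j-1}/w_{a_j}\big),$$
which equals one at $j=1$.

Adding a later product can only lower $\lambda_j$. Adding an earlier product multiplies $\phi$ by at most $\theta(1+R)\le1$. So Example 2 applies. The formula also gives limited depth and $\kappa_k\ge\theta^{k-1}$, and Section A.3 supplies Assumption 4 and a fringe. Yet $\pi$ does not depend on the weights. ∎

### A.6 Proof of Theorem 2

The pairs $(\succ,\Gamma)$ satisfying Assumption 1 form a closed subset of a countable product of finite sets. The probability measures on this space are weakly compact, and the probability of any event involving finitely many coordinates is continuous in the measure.

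The restrictions defining $\mathcal M$ are closed conditions on such probabilities. For Assumption 4, this uses the strict inequality in its hypothesis. Thus $\mathcal M$ is compact.

If the theorem failed, a sequence of models defining points of $I_N(e_N)$ would have a limit $P'\in\mathcal M$ with $\pi'=\pi$ and $f'(a|T)\ne f(a|T)$. This contradicts Theorem 1. ∎

### A.7 Proof of Theorem 3

*Upper bound.* We may assume that $\bar e:=64\Lambda/(L+1)^2<1$. Let $1_a$ indicate that $a$ is best in $T$. Let $\xi$ be the limiting fraction of fringe products ranked below the best product in $T$. By de Finetti's theorem,
$$f(a|T\cup Z_k)=E[1_a\xi^k],\qquad E\xi^k\le\Lambda/k.$$
In particular, $s_k\ge s_1>0$.

Apply Lemma 1 with $U=T\cup Z_{k-1}$. In both models the diversion ratios are constant over $c\in Z\setminus U$, so they agree exactly. Hence $h_1,\dots,h_L$ and $G_0,\dots,G_L$ are identified.

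Let $Q(x)=\sum_{k=0}^Lq_kx^k$ satisfy $Q(1)=1$ and $0\le Q\le1$ on $[0,1]$, with $EQ(\xi)<1$. By (1), the ratio
$$R_Q(a)=\frac{\sum_kq_kG_k(a)}{\sum_kq_kG_k(T)}=\frac{E[1_a(1-Q(\xi))]}{1-EQ(\xi)}$$
is identified. Moreover,
$$f(a|T)=\big(1-EQ(\xi)\big)R_Q(a)+E[1_aQ(\xi)].\tag{7}$$

Take $d=\lfloor L/2\rfloor+1$ and define
$$Q(\cos^2\vartheta)=\left(\frac{\sin d\vartheta}{d\sin\vartheta}\right)^4.\tag{8}$$
This is a polynomial of degree $2(d-1)\le L$, with $Q(1)=1$ and $0\le Q(x)\le\min\{1,d^{-4}(1-x)^{-2}\}$.

For $t\le1/2$, take $k=\lfloor1/t\rfloor$. Then $(1-t)^k\ge1/4$, so $P(1-\xi\le t)\le4\Lambda/k\le8\Lambda t$. The last bound is trivial for $t>1/2$. Therefore
$$EQ(\xi)\le\int_0^1P\big(1-\xi\le d^{-2}y^{-1/2}\big)\,dy\le16\Lambda/d^2\le\bar e.$$
By (7), every compatible value of $f(a|T)$ lies in the interval of length $\bar e$ that starts at $(1-\bar e)R_Q(a)$.

*Lower bound.* Let $\ell_j$ be the Legendre polynomials on $[0,1]$. They satisfy $|\ell_j|\le1$, $\ell_j(1)=1$, and $\int_0^1\ell_i\ell_j=1\{i=j\}/(2j+1)$. Put
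$$g=(L+1)^{-2}\sum_{j=0}^L(2j+1)\ell_j,\qquad\lambda=\tfrac12(L+1)^{-2}.$$
Then $|g|\le1$. Expanding $x^i$ in the $\ell_j$ shows that $\int_0^1x^ig(x)\,dx=2\lambda$ for $0\le i\le L$.

Let $T=\{1,2\}$. For $\sigma=\pm1$, define a model as follows.

- Fringe utilities are i.i.d. uniform on $[0,1]$, and every product $c\notin T\cup Z$ has utility $-c$.
- Products 1 and 2 share an independent uniform utility $V$. The tie is broken in favor of product 1 with probability $(1+\sigma g(V))/2$.
- Independently, consumers search products 1 and 2 first, and then $3,4,\dots$. They start with product 1 with probability $1/2-\sigma\lambda$.
- Independently, capacity is $1$ or $L+2$ with equal probability.

Assumptions 1–3 hold by Example 1, and Assumption 5 holds with $\Lambda=1$. For Assumption 4, a product with negative utility loses surely to any serious rival, and any other product has share at most $1/(m-1)$ against $m$ serious rivals. The support conditions are immediate.

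Consider a menu containing both 1 and 2. Consumers with capacity one choose product 1 with probability $1/2-\sigma\lambda$. The others see both products and some number $i\le L$ of fringe products. They choose product 1 with probability
$$\int_0^1x^i\,\frac{1+\sigma g(x)}2\,dx=\frac1{2(i+1)}+\sigma\lambda .$$
The terms in $\sigma$ cancel in the aggregate, and likewise for product 2. No other share, and no other menu, depends on $\sigma$. The two models are therefore equivalent, while $f(1|T)=1/2+\sigma\lambda$. ∎

### A.8 Proof of Theorem 4

*The estimator.* For each $k\le L$, construct the menus of Section A.1 with $U=T\cup Z_{k-1}$, $M=n$, and $\bar\kappa_m\le1/n$. Draw the $c_i$ from $Z$ and the blocks from the known inferior products, with labels increasing from group to group.

By Assumption 6, consumers are orderly almost surely and never choose from a block. By (2) and Step 2 of Section A.1, the average of $P(E_i^c)$ over $i$ is at most $(|T|+L+2)/n$.

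Offer $S_i$ to $\lfloor n/(2L)\rfloor$ consumers and $S_i^-$ to as many others, drawing $i$ uniformly and independently for each. Let $\hat\Delta_k(a)$ be the frequency of $a$ in the menus $S_i^-$ minus its frequency in the menus $S_i$. Let $\hat t_k$ be the frequency with which $c_i$ is chosen from $S_i$.

Put $\kappa=\underline\kappa_{|T|+L}$, and let $\bar\psi_k\ge\kappa$ be the average of the $\psi_i$. Inequalities (3), exchangeability, and Hoeffding's inequality give
$$|\hat\Delta_k(a)-\bar\psi_ks_kh_k(a)|\le e,\qquad|\hat t_k-\bar\psi_ks_k/k|\le e,\qquad e=C\sqrt{L\log n/n}.$$
These hold for all $a\in T$ and $k\le L$ with probability tending to one, uniformly over $\mathcal C$. Here $C$ depends only on $|T|$.

Jensen's inequality gives $(E\xi)^k\le\Lambda/k$. Hence $s_k\ge s_1\ge\beta:=1-2^{-1/\lceil2\Lambda\rceil}$. Set $\hat h_k(a)=\hat\Delta_k(a)/(k\hat t_k)$. Since $kh_k(a)\le1$,
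$$|\hat h_k(a)-h_k(a)|\le\frac{2e}{\kappa\beta-Le}$$
whenever the denominator is positive. Project each $\hat h_k$ onto $\{h\ge0:h(T)\le1\}$, which does not increase its Euclidean error.

The quantity $G_k(a)$ is a probability. Make $L$ independent draws, with draw $j$ equal to $b\in T$ with probability $h_j(b)$ and blank otherwise. Then $G_k(a)$ is the probability that the last nonblank draw equals $a$ and has index at most $k$. By coupling, its plug-in error is at most $\sum_j\|\hat h_j-h_j\|_1$.

The denominator of $R_Q(a)$ equals $(1-EQ(\xi))/s_L$, which is at least $1/2$ for large $L$ for both choices of $Q$ below. By (7), the plug-in estimator satisfies
$$|\hat R_Q(a)-f(a|T)|\le EQ(\xi)+O\big(\|q\|_1Le/\kappa\big),\tag{9}$$
provided that the last term tends to zero.

For part 1, take $Q(x)=x^L$ and $L\asymp(n/\log n)^{1/(2\gamma+5)}$. Both terms in (9) are $O(1/L)$.

For part 2, take $Q$ from (8). The polynomials $y_j(\cos\vartheta)=\sin((j+1)\vartheta)/\sin\vartheta$ satisfy $y_{j+1}(x)=2xy_j(x)-y_{j-1}(x)$. The absolute values of the coefficients of $y_j$ therefore sum to at most $3^j$, and so $\|q\|_1\le9^L$. Let $L$ be the largest integer with $(9/\rho)^L\le n^{1/4}$. Then (9) is $O((\log n)^{-2})$.

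*Optimality.* Use the two models of Section A.7 with $L=\lceil\log_2n\rceil$, but with capacity distribution $P(K\ge k)=2^{1-k}$. Both models belong to $\mathcal C$.

Half of the consumers still have capacity one. The cancellation in Section A.7 therefore fails only for consumers with $K>L+2$, who have mass $2^{-L-2}$. In every menu, the two choice distributions differ by at most $2^{-L-1}$ in total variation.

Coupling the observations one at a time shows that the laws of the whole sample differ by at most $n2^{-L-1}\le1/2$, even with adaptive menus. The two targets differ by $2\lambda$. Under one of the two models, any estimator thus has error at least $\lambda$ with probability at least $1/4$. ∎
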